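# DECOR: Provable Learning of Deep Noisy-OR Networks with Dependent Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy-OR network explains binary observations by hidden binary causes, each of which switches on a random subset of its children. Known efficient algorithms for learning its graph assume independent causes, or an observed anchor for each cause. Independence generally fails once there is a second hidden layer. We give an algorithm, DECOR, that needs neither assumption. The graph need not be random, there may be polynomially more causes than observed variables, and the joint law of the causes is unknown and nonparametric. The two main conditions are that active causes reach at most about an $\eta$ fraction of the children of any inactive cause, and that each cause can occasionally switch on by itself. From polynomially many samples, DECOR recovers the graph and the hidden state of every sample exactly. With $n$ observed variables and at least $D$ children per cause, it runs in polynomial time whenever $\eta\le(D/n)^c$ for a constant $c>0$, and in quasi-polynomial time for small constant $\eta$. Exact recovery lets us learn deep networks one layer at a time. We also show that, for any fixed order, moments up to that order can be uninformative about networks that DECOR learns in polynomial time.

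## 1 Introduction

In a noisy-OR network, a hidden state $d\in\{0,1\}^m$ records which *causes* are active. Given $d$, the observed *symptoms* $s\in\{0,1\}^n$ are independent, with

$$\Pr[s_a=0\mid d]=(1-\ell_a)\prod_{j:\,d_j=1}(1-g_{aj}),\qquad d\sim P. \tag{1}$$

Here $g_{aj}$ is the *strength* of the edge from $j$ to $a$, and $\ell_a$ is a *leak* probability. The children of cause $j$ are $N_j=\{a:g_{aj}>0\}$. The task is to recover the sets $N_j$ and the parameters from samples of $s$ alone. The standard example is the QMR-DT network of diseases and findings (Shwe et al., 1991).

Guarantees for this task usually take $P$ to be a product law. The probability that a set of symptoms is absent then factors over the causes, and the algorithms read the graph off these factors. However, diseases occur together. Likewise, in a deep network, hidden units that share a parent are dependent. Deep noisy-OR networks are trained in practice (Dedieu et al., 2023), but without recovery guarantees.

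Dependence creates two difficulties. A cause may almost always appear together with others, so that conditioning on it does not isolate its children. Also, a coordinated group of causes can imitate a single cause that does not exist.

### 1.1 Summary of Our Contributions

We introduce DECOR (DEpendent Causes in noisy-OR) and prove the following.

- **Exact recovery under dependence.** DECOR recovers the graph and all hidden states from polynomially many samples (Theorem 1). It needs no anchors, rank condition, bound on fan-in, or parametric form for $P$. To our knowledge, this is the first polynomial-time guarantee for noisy-OR networks with dependent causes on graphs that are neither random nor anchored.
- **Deep networks.** The same samples suffice for every layer, and errors do not grow with depth (Corollaries 1 and 2).
- **A barrier for low-order moments.** DECOR starts from small sets of symptoms. Under our assumptions, the marginals of sets smaller by a constant factor can carry no information about the graph (Theorem 2).

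### 1.2 Related Works

Kearns and Mansour (1998) learn networks of constant fan-in with identical priors and restricted weights. Halpern and Sontag (2013) estimate the parameters of a known graph. Jernite et al. (2013) also learn the graph, when it is quartet-learnable. Arora et al. (2017) learn random networks by tensor decomposition, up to a systematic error. These works assume independent causes, and the last three use moments of constant order.

Halpern et al. (2015) allow dependence, but require a known anchor for each cause, meaning a symptom with no other parent. Gu and Dunson (2023) and Lin and Xu (2026) study identifiability of related discrete models. Kivva et al. (2021) reduce graph recovery to learning a mixture with one component for each hidden state. Anandkumar et al. (2013) allow dependent hidden variables in linear models.

The closest result on depth is due to Arora et al. (2014a). They learn sparse *random* threshold networks by decoding one layer at a time, a scheme that we also use. Our results do not contain all of these as special cases. For example, Arora et al. (2014a) allow negative weights, and Arora et al. (2017) take polynomial time on sparse graphs with a constant fraction of active symptoms.

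**Table 1: Provable algorithms for related hidden-cause models.**

| Method | Graph | Law of the causes | Hidden layers |
|---|---|---|---|
| Kearns and Mansour (1998) | constant fan-in | i.i.d. | one |
| Jernite et al. (2013) | quartet-learnable | independent | one |
| Arora et al. (2017) | random | i.i.d. | one |
| Halpern et al. (2015) | known anchors | dependent | one |
| Arora et al. (2014a) | sparse and random | random sparse top layer | many |
| DECOR | any satisfying A.1–A.4 | any satisfying A.3–A.4 | many |

Several ingredients have precedents. Expanding a small guessed set into an estimate of a feature is the signature-set method of Arora et al. (2014b). Optimizing over capped sample weights is standard in robust learning; see Charikar et al. (2017). Our regression uses the matching loss of Auer et al. (1995). Austrin and Håstad (2011) combine duality with hypercontractivity to obtain limited independence, as we do for Theorem 2.

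**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $(x)_+=\max(x,0)$ coordinatewise. The $j$-th basis vector is $e_j$. The *cover* of a state is $C(d)=\bigcup_{j:d_j=1}N_j$, and its elements are called *covered*.

## 2 Algorithm

DECOR receives an integer $M\ge\max(n,m)$ and the parameters $\gamma,\eta,D$ of Section 3. It does not need to know $m$. Set

$$\xi=\frac{\gamma^2}{100},\quad \kappa=\Big\lceil\frac{\log M}{\log(1/\eta)}\Big\rceil,\quad k=6\kappa,\quad \pi=\frac{(\gamma/2)^k}{M},\quad R=\Big\lceil M\Big(\frac{4n}{\gamma D}\Big)^k\Big\rceil .$$

It uses two independent batches, of sizes $T_1=M^8$ and $T_2=M^{34}$. We have not optimized these exponents.

**Detect Stage.** Repeat the following $R$ times. Draw a uniformly random $k$-subset $A\subseteq[n]$, called a *seed*. Let $I_A$ index the samples of the first batch in which every symptom of $A$ is on. Solve the linear program

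$$\min_w\ \sum_{b\in[n]}(\mu_b-3\xi)_+\quad\text{s.t.}\quad \mu=\sum_{i\in I_A}w_is^{(i)},\quad \sum_{i\in I_A}w_i=1,\quad 0\le w_i\le\frac{2}{\pi T_1}. \tag{2}$$

If it is feasible, put $v=(\mu-3\xi)_+$ at an optimum. Add to a list $\mathcal H$ the $n$ *detectors*
$$h(s)=\mathbf 1\{\langle v,s\rangle\ge50\xi z\},\qquad z\in[n].$$

**Denoise Stage.** Do the following for each symptom $a$, using the second batch. Let $x_i$ consist of a constant $1$ and the values of all detectors on $s^{(i)}$ with coordinate $a$ set to zero. Minimize the convex function

$$F_a(\theta)=\frac1{T_2}\sum_i\Big[(1-s_a^{(i)})\langle\theta,x_i\rangle+e^{-\langle\theta,x_i\rangle}\Big]\quad\text{over }\theta\ge0,\ \|\theta\|_1\le M^2 \tag{3}$$

to within $1/T_2$. For the solution $\hat\theta$, put $\hat p_{ia}=1-e^{-\langle\hat\theta,x_i\rangle}$. Let $\tilde\ell_a$ be the $\lceil T_2/(8M)\rceil$-th smallest of these values. Estimate the cover of sample $i$ by
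$$\hat C_i=\{a:\hat p_{ia}\ge\tilde\ell_a+1/(4M)\}.$$

**Prune Stage.** Choose disjoint random subsets $X,Y$ of the second batch, each of size $M^8$. Say that a set $C$ *splits* a set $V$ if $|V|/2\le|V\cap C|<|V|$.

1. For each detector $h$ that fires on some sample of $X$, form the *candidate* $V_h=\bigcap\{\hat C_i:i\in X,\ h(s^{(i)})=1\}$. Discard empty candidates.
2. Call a candidate *clean* if no $\hat C_i$ with $i\in Y$ splits it.
3. Test each clean $V$ as follows. Let $a=\min V$. An *explainer* is a clean $V'$ with $a\in V'$ and $V'\not\subseteq V$. Start with the samples $i\in Y$ for which $V\subseteq\hat C_i$. For $t=\lceil9M\log M\rceil$ rounds, choose an explainer contained in the most remaining $\hat C_i$, if there is any, and remove those samples. Call $V$ *essential* if a sample remains.
4. Output the inclusion-minimal essential sets $\hat N_j$.

**Decode Stage.** For every sample in both batches, set

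$$\hat d_j=\mathbf 1\Big\{\sum_{a\in\hat N_j}s_a\ge\tfrac\gamma2|\hat N_j|\Big\}. \tag{4}$$

On the second batch, estimate $1-\ell_a$ by the frequency of $s_a=0$ when $a$ has no active parent. Estimate $(1-\ell_a)(1-g_{aj})$ by its frequency when $j$ is the only active parent. Divide to estimate $g_{aj}$.

## 3 Main Result

The first definition limits interference between causes. It is a version of the cover-free property of superimposed codes (Kautz and Singleton, 1964).

**Definition 1 (Regular state).** A state $d$ is *regular* if $|N_j\cap C(d)|\le\eta|N_j|+\kappa$ for every $j$ with $d_j=0$.

For example, suppose that $|N_j\cap N_{j'}|\le\beta|N_j|$ for all $j\ne j'$. Then every state with at most $\eta/\beta$ active causes is regular.

Some restriction on dependence is necessary, since two causes that always agree can be merged into one. We ask that each cause can sometimes change while the others stay fixed.

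**Definition 2 (Togglable cause).** Cause $j$ is *togglable* if there is a law $B_j$ on states with $d_j=0$ such that:

1. both $B_j$ and the law $B_j^+$ of $d+e_j$, for $d\sim B_j$, are pointwise at most $M\cdot P$;
2. under $B_j$, each symptom is covered with probability at most $\xi$.

This concerns only a $1/M$ share of the population, which the algorithm is not told. A small rate of spontaneous activation suffices.

**Claim 1.** *Let $d$ be the coordinatewise OR of an arbitrary random vector and an independent vector of independent bits, each with mean at least $2/M$. Suppose that every cause has a child and each symptom is covered with probability at most $\xi/2$. Then every cause is togglable.*

Our assumptions are as follows, where $0<\gamma\le1$ and $1/M\le\eta\le(\gamma/8)^4$.

- **A.1** Nonzero strengths lie in $[1/M,1]$, and $\sum_a g_{aj}\ge\gamma|N_j|$ for every $j$. Leaks are at most $\eta$.
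- **A.2** Every cause has at least $D\ge40\xi^{-2}\log M$ children.
- **A.3** A state drawn from $P$ is regular with probability at least $1-M^{-40}$.
- **A.4** Every cause is togglable.

**Theorem 1 (Main Result).** *Assume A.1–A.4, and let $M$ exceed an absolute constant. DECOR uses at most $2M^{34}$ samples and runs in time*
$$M^{O\left(1+\frac{\log(n/D)}{\log(1/\eta)}\right)}.$$
*With probability at least $1-M^{-2}$, up to a relabeling of the causes, it returns*

1. *exactly the sets $N_1,\dots,N_m$;*
2. *the exact hidden state of every sample;*
3. *every strength and leak to within $M^{-10}$.*

*On this event, the rule (4) errs on a new sample with probability at most $2M^{-40}$.*

The sample bound is polynomial for every admissible $\eta$. The time is always $M^{O(\log M)}$, and it is polynomial if $\eta\le(D/n)^c$ for a constant $c>0$. This includes dense graphs with constant interference, and graphs of any density with $\eta\le n^{-c}$.

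The program (2) addresses the first difficulty from the introduction. Among samples in which a cause is active, it finds a weighting that suppresses the cause's usual companions. No weighting can suppress the cause's own children. So $\mathcal H$ contains an exact detector for every cause, along with many spurious ones. The regression (3) removes the observation noise without deciding which detectors are real.

Pruning addresses the second difficulty. A clean set that contains no $N_j$ is explained by at most $m$ true child sets whenever it appears. In contrast, each explainer accounts for almost none of the samples in which a true cause switches on by itself.

## 4 Learning Deep Networks

A deep noisy-OR network has layers $y^{(L)}\to\dots\to y^{(1)}\to y^{(0)}$. Each layer is generated from the one above by (1), and only $y^{(0)}$ is observed. The law of a hidden layer can be complicated, but Theorem 1 does not require a description of it.

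**Corollary 1 (Any depth).** *Suppose that $L\le M$ is known and that each pair of consecutive layers satisfies the hypotheses of Theorem 1, with a common $M$. From $2M^{34}$ samples of $y^{(0)}$, repeated use of DECOR achieves the conclusions of Theorem 1 in all layers, with probability at least $1-L/M^2$. The time is the sum of the $L$ single-layer bounds.*

Here is an explicit family. Fix $c,\gamma\in(0,1)$, and let every layer have $n$ units. Give each potential edge any strength in $[\gamma,1]$, and each unit any leak in $[n^{-1/c},\rho]$. Then keep each edge independently with probability $\Delta/n$. The top layer is the OR of its leaks and a random vector $z$, independent of the leaks and the graph. The law of $z$ is arbitrary, subject to $\|z\|_1\le\rho n$ and $\Pr[z_j=1]\le\rho$.

**Corollary 2 (Random graphs).** *Suppose that $\Delta\ge\log^2n$, $\rho n\ge\log^2n$, and $\rho(3\Delta)^L\le n^{-c}$. With probability $1-o(1)$ over the graph, Corollary 1 applies, with time and sample size polynomial in $n$.*

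This allows polynomial degrees at constant depth, and depth $\Theta(\log n/\log\log n)$ at polylogarithmic degree.

## 5 A Barrier for Low-Order Moments

DECOR uses seeds of size $6\kappa$. Dependence can erase all information from sets that are smaller by a constant factor.

**Theorem 2.** *Let $n$ be sufficiently large, $n^{-1/20}\le\eta\le1/\log n$, and $M=4n^5$. Put*
$$r=\Big\lfloor\frac{\log n}{20\log(1/\eta)}\Big\rfloor\ \ge\ \frac{\kappa}{240}.$$
*There are two networks satisfying A.1–A.4 with $\gamma=1$ that have different families of child sets, but the same joint law on every set of at most $r$ symptoms.*

For any fixed $r$, take $\eta=n^{-1/(20r)}$. No method based only on moments of order at most $r$ can recover both graphs, while DECOR recovers each in polynomial time.

## 6 Future Work

For constant $\eta$ and $D\le n^{1-\Omega(1)}$, our running time is quasi-polynomial. Theorem 2 concerns moments and does not prove that this running time is necessary. Other questions are whether the sample exponent can be made small, and whether causes with a constant number of children can be allowed.

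## 7 Conclusions

Noisy-OR networks can be learned efficiently without independent causes. Given enough children of sufficient average strength, it suffices that interference is small and that each cause sometimes changes by itself. The hidden states are then recovered exactly, so a deep network reduces to a sequence of single-layer problems.

## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $p_a(d)$ | $\Pr[s_a=1\mid d]$ |
| $G_j$ | $\sum_a g_{aj}$ |
| $K_j$ | the strong children $\{a:g_{aj}\ge\gamma/2\}$ |
| $s_A=1$ | every symptom of $A$ is on |

The parameter choices give

$$1/M\le\eta\le\xi,\qquad M^{-2}\le\eta^\kappa\le M^{-1},\qquad k\le\log M+6\le\xi D.$$

By A.1, $|K_j|\ge\gamma|N_j|/2\ge2k$. Since $4/\gamma\le\eta^{-1/4}$, we have $R\le2M^4(n/D)^{6\kappa}$. Hence $\log|\mathcal H|=O(\log^2M)$.

The analysis uses two devices. First, we generate (1) with an independent coin for each edge and each leak. Second, for each $j$, we *mark* a sample in state $d$ with probability $B_j^+(d)/(MP(d))$, independently of those coins. A sample is then $j$-marked with probability $1/M$, and the state of a $j$-marked sample has law $B_j^+$.

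## B Proof of Theorem 1

### Overview

Step I constructs an exact detector for each cause. Step II recovers the covers, and Step III identifies the child sets from them. The lemmas are proved in Appendix C. Throughout Appendices B and C, "with high probability" means with probability $1-O(M^{-3})$.

### Step I: The list contains a detector for every cause

Call a sample *typical* if its state is regular and, for every $j$,

$$d_j=1\ \Longrightarrow\ \sum_{a\in N_j}s_a\ge G_j-\xi|N_j|\ \text{ and }\ \sum_a g_{aj}s_a\ge(\gamma^2-\xi)|N_j|, \tag{5}$$

$$d_j=0\ \Longrightarrow\ \sum_{a\in N_j}s_a\le4\xi|N_j|. \tag{6}$$

**Lemma 1 (Typical samples).** *A sample is typical with probability at least $1-2M^{-40}$. With the true child sets, (4) decodes every typical sample correctly.*

Call a seed $A$ *good for $j$* if $A\subseteq K_j$ and $\Pr[s_A=1,\ d_j=0,\ d\text{ regular}]\le\xi\pi/4$.

**Lemma 2 (Good seeds).** *With high probability, a good seed is drawn for every cause.*

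**Lemma 3 (Exact detectors).** *With high probability, for every $j$ some $h_j\in\mathcal H$ equals $d_j$ on all samples of the second batch. This remains true when any one coordinate of the sample is set to zero.*

### Step II: The covers are recovered

**Lemma 4 (Denoising).** *With high probability, $\hat C_i=C(d^{(i)})$ for all $i\in X\cup Y$.*

### Step III: Pruning keeps exactly the true causes

The next two lemmas concern the Prune Stage run on the true covers.

**Lemma 5 (True sets are clean).** *No child set is contained in the child set of another cause. With high probability, every $N_j$ is a clean candidate.*

**Lemma 6 (Essential sets).** *With high probability, every essential set contains some $N_j$, and every $N_j$ is essential.*

### Step IV: Combining the results

*Proof of Theorem 1.* By Lemmas 5 and 6, the minimal essential sets computed from the true covers are exactly the $N_j$. By Lemma 4, the actual run has the same output. By Lemma 1, with high probability all samples are typical, and so are decoded correctly. That lemma also gives the claim about a new sample.

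Let $a\in N_j$. Under $B_j$, symptom $a$ has no active parent with probability at least $1/2$. Under $B_j^+$, cause $j$ is its only active parent with probability at least $1/2$. Each event therefore has $P$-probability at least $1/(2M)$. The first bound also holds for a symptom with no parents.

With high probability, each frequency in the Decode Stage is thus computed from at least $T_2/(4M)$ samples. Given the states, Hoeffding's inequality makes all these frequencies accurate to $M^{-11}$. Since $1-\ell_a\ge1-\eta$, division gives errors of at most $M^{-10}$. The total failure probability is $O(M^{-3})\le M^{-2}$.

The second derivative of (3) along a direction $\theta'$ is at most $\|\theta'\|_1^2$. The Frank–Wolfe method therefore reaches the required accuracy in $\mathrm{poly}(M)$ iterations. Every stage takes time $\mathrm{poly}(M,R)$, and
$$(n/D)^\kappa\le M^{1+\log(n/D)/\log(1/\eta)}. \qquad\blacksquare$$

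## C Proof of Lemmas

*Proof of Lemma 1.* Condition on a regular state. If $d_j=1$, then $p_a(d)\ge g_{aj}$. The two sums in (5) have means at least $G_j$ and $\sum_a g_{aj}^2\ge\gamma^2|N_j|$, respectively. If $d_j=0$, the sum in (6) has mean at most $2\eta|N_j|+\kappa\le3\xi|N_j|$.

By Hoeffding's inequality, each bound fails with probability at most $e^{-2\xi^2|N_j|}\le M^{-80}$. A union bound and A.3 give the first claim. The second follows from $4\xi<\gamma/2<\gamma-\xi$. $\blacksquare$

*Proof of Lemma 2.* A seed lies in $K_j$ with probability at least $(|K_j|/(2n))^k\ge(\gamma D/(4n))^k$. Conditioned on this, it is a uniform $k$-subset of $K_j$.

Fix a regular state with $d_j=0$. Set aside $\kappa$ covered elements of $K_j$, or all of them if there are fewer. At least $\gamma|N_j|/4$ elements remain, and their values $p_a(d)$ sum to at most $2\eta|N_j|$. Their average is therefore at most $8\eta/\gamma\le\eta^{3/4}$.

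The seed contains at least $k-\kappa=5\kappa$ of the remaining elements. Given their number, they form a uniform subset. Maclaurin's inequality gives
$$\mathbb E_A\prod_{a\in A}p_a(d)\le\eta^{15\kappa/4}.$$

Average over $d$ and apply Markov's inequality. For at least half of the seeds in $K_j$,
$$\Pr[s_A=1,\ d_j=0,\ d\text{ regular}]\le2\eta^{15\kappa/4}.$$
Since $\pi\ge\eta^{3\kappa/2}/M$, the right side is at most $2M\eta^{9\kappa/4}\pi\le2\pi/M\le\xi\pi/4$. So all $R$ trials fail for $j$ with probability at most $e^{-M/2}$. $\blacksquare$

*Proof of Lemma 3.* Fix $j$ and the first seed $A$ that is good for it. This choice is independent of the samples. Write $N=|N_j|$, and note that $\pi T_1\ge M^4$.

**An upper bound on the optimum.** Consider the $j$-marked samples in which all edge coins from $j$ to $A$ succeed. A sample has this property with probability at least $\pi$. Conditioned on it, each $b\notin A$ is on with probability at most
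$$g_{bj}+\ell_b+B_j[b\in C(d)]\le g_{bj}+2\xi .$$

Except with probability $e^{-\Omega(M)}$, there are at least $\pi T_1/2$ such samples, and their average is at most $g_{bj}+3\xi$ in every coordinate $b\notin A$. Uniform weights on them are feasible in (2). Hence the optimum satisfies

$$\|v\|_1\le G_j+k\le G_j+\xi N. \tag{7}$$

**Lower bounds for every feasible point.** By the Chernoff bound, except with probability $e^{-\Omega(M)}$, at most $\xi\pi T_1/2$ samples of $I_A$ are regular and have $d_j=0$. By Lemma 1, we may assume that all samples in both batches are typical. Every feasible $w$ then puts weight at least $1-\xi$ on samples with $d_j=1$. Using (5) and $v_b\ge\mu_b-3\xi$, we get

$$\sum_{b\in N_j}v_b\ge(1-\xi)(G_j-\xi N)-3\xi N\ge G_j-5\xi N, \tag{8}$$

$$\sum_b g_{bj}v_b\ge(1-\xi)(\gamma^2-\xi)N-3\xi N\ge95\xi N. \tag{9}$$

Subtracting (8) from (7) gives $\sum_{b\notin N_j}v_b\le6\xi N$.

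**The detector.** Take $z=N$, and consider a sample of the second batch. Note that $v\in[0,1]^n$ is independent of this sample. If $d_j=0$, then (6) gives $\langle v,s\rangle\le10\xi N$. If $d_j=1$, then (9) and Hoeffding's inequality give $\sum_{b\in N_j}v_bs_b\ge94\xi N$, except with probability $M^{-80}$.

Zeroing a coordinate lowers the score by at most $1\le\xi N$. The threshold $50\xi N$ is therefore correct in all cases. A union bound over causes and samples finishes the proof. $\blacksquare$

*Proof of Lemma 4.* Fix $a$, and write $p_i=p_a(d^{(i)})$ and $u(z)=1-e^{-z}$. Condition on $\mathcal H$, the hidden states, and all symptoms other than $a$. The $x_i$ are then fixed, and the $s_a^{(i)}$ are independent with means $p_i$. Except with probability $2(|\mathcal H|+1)e^{-2M^2}$,

$$\Big\|\frac1{T_2}\sum_i(p_i-s_a^{(i)})x_i\Big\|_\infty\le M^{-16}. \tag{10}$$

Define $\theta^*$ by placing weight $-\log(1-\ell_a)$ on the constant, and weight $\min\{-\log(1-g_{aj}),\log T_2\}$ on $h_j$. This point is feasible. On the event of Lemma 3, the numbers $z_i^*=\langle\theta^*,x_i\rangle$ satisfy $|u(z_i^*)-p_i|\le1/T_2$. Indeed, the two values agree unless an active weight was capped, and then both lie in $[1-1/T_2,1]$. With (10), this gives
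$$\|\nabla F_a(\theta^*)\|_\infty=\Big\|\frac1{T_2}\sum_i\big(u(z_i^*)-s_a^{(i)}\big)x_i\Big\|_\infty\le2M^{-16}.$$

Since $0\le u'\le1$ on $[0,\infty)$, for $z,z'\ge0$ we have
$$\int_z^{z'}\big(u(y)-u(z)\big)\,dy\ge\tfrac12\big(u(z')-u(z)\big)^2 .$$
Apply this to each summand of (3), and use $\|\hat\theta-\theta^*\|_1\le2M^2$:

$$\frac1{T_2}\ge F_a(\hat\theta)-F_a(\theta^*)\ge\frac1{2T_2}\sum_i\big(\hat p_{ia}-u(z_i^*)\big)^2-4M^{-14}.$$

The mean of $(\hat p_{ia}-p_i)^2$ is thus $O(M^{-14})$. Call an entry *bad* if $|\hat p_{ia}-p_i|>1/(16M)$. Only an $O(M^{-12})$ fraction of the entries are bad.

If $a$ is uncovered, then $p_i=\ell_a$. If it is covered, then $p_i\ge\ell_a+1/(2M)$ by A.1. By A.4, it is uncovered with probability at least $1/(2M)$. So, except with probability $e^{-\Omega(M)}$, it is uncovered in at least $T_2/(4M)$ samples.

Fewer than $T_2/(8M)$ fitted values are below $\ell_a-1/(16M)$, since all such entries are bad. At least $T_2/(8M)$ are at most $\ell_a+1/(16M)$. Hence $|\tilde\ell_a-\ell_a|\le1/(16M)$, and every entry that is not bad is classified correctly.

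Over all $a$, an $O(M^{-11})$ fraction of the samples have a bad entry. The random set $X\cup Y$ contains such a sample with probability $O(M^{-3})$. $\blacksquare$

*Proof of Lemma 5.* Suppose that $N_{j'}\subseteq N_j$ with $j'\ne j$. Under $B_j$, a fixed child of $j'$ is uncovered with probability at least $1/2$, and then $j'$ is inactive. Adding $j$ covers all of $N_{j'}$ and gives an irregular state. Such states have $P$-probability at least $1/(2M)$, which contradicts A.3.

The indices in $X$ and $Y$ are chosen independently of the data. Their samples are therefore i.i.d. and independent of $\mathcal H$. By Lemma 3, $V_{h_j}\supseteq N_j$. For $b\notin N_j$, A.4 gives

$$\Pr[d_j=1,\ b\notin C(d)]\ge1/(2M). \tag{11}$$

With high probability, $X$ contains such a sample for every such pair $(j,b)$, as well as a sample with $d_j=1$ for every $j$. Thus $V_{h_j}=N_j$. Finally, a regular state covers either all of $N_j$ or less than half of it, so $N_j$ is clean. $\blacksquare$

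*Proof of Lemma 6.* Work on the event of Lemma 5.

**Every essential set contains a child set.** Let $V$ be clean and contain no $N_j$, and let $a=\min V$. Each sample whose cover contains $V$ has an active parent $j$ of $a$. The set $N_j$ is then an explainer contained in that cover. There are at most $M$ such sets, so each round removes at least a $1/M$ fraction of the remaining samples. Since $M^8(1-1/M)^t<1$, no sample remains.

**Every child set is essential.** Condition on $\mathcal H$ and $X$, which fixes the candidates. Put $\zeta=M^{-3}$. For every $j$, $a$ and candidate $V'$, consider these events:

- $C(d)$ splits $V'$;
- $E_{ja}$: the sample is $j$-marked and $a\notin C(d-e_j)$;
- $E_{ja}$ holds and $V'\subseteq C(d)$.

There are $e^{O(\log^2M)}$ of them. By Hoeffding's inequality, with high probability all their frequencies in $Y$ are within $\zeta$ of their probabilities. In particular, every clean set is split with probability at most $\zeta$.

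Take $V=N_j$ and $a=\min V$, and let $V'$ be an explainer. We claim that $|V'\cap N_j|<|V'|/2$. Otherwise, choose $b\in V'\setminus N_j$. Every state with $d_j=1$ and $b\notin C(d)$ would split $V'$. By (11), these states have probability greater than $\zeta$, a contradiction.

Now suppose that $E_{ja}$ holds and $V'\subseteq C(d)$. The set $C(d-e_j)$ contains $V'\setminus N_j$, which is more than half of $V'$, and it misses $a\in V'$. So it splits $V'$. Consequently,

$$\Pr[E_{ja},\ V'\subseteq C(d)]\le\tfrac1M\,B_j[C(d)\text{ splits }V']\le P[C(d)\text{ splits }V']\le\zeta .$$

At least a $1/(2M)-\zeta$ fraction of $Y$ satisfies $E_{ja}$. All these samples are present at the start of the test, since $j$ is active in them. Each round removes at most $2\zeta|Y|$ of them. As $(2t+1)\zeta<1/(2M)$, some sample remains. $\blacksquare$

## D Proofs of the Remaining Results

*Proof of Claim 1.* Let $B_j$ be $P$ conditioned on $d_j=0$. An active cause covers its children, so $P[d_j=1]\le\xi/2$. Hence $B_j\le2P$, which also gives the second condition of Definition 2. If $d_j=0$, switching on the $j$-th independent bit shows that $P(d+e_j)\ge(2/M)P(d)$. Therefore $B_j^+(d+e_j)\le2P(d)\le MP(d+e_j)$. $\blacksquare$

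*Proof of Corollary 1.* For each $l\in[L]$, consider DECOR run on the true values of $y^{(l-1)}$ in the samples. These values are i.i.d., so Theorem 1 applies. By a union bound, all $L$ runs succeed with probability at least $1-L/M^2$. On this event, each run outputs exactly the input of the next. By induction, the actual runs coincide with these runs. $\blacksquare$

*Proof of Corollary 2.* Take $M=\lceil2n^{1/c}\rceil$, $\eta=(en^{-c})^{1/44}$ and $D=\Delta/2$. Then $\kappa=O(1)$ and $L\le\log n$. With probability $1-o(1)$, all in-degrees and out-degrees between consecutive layers lie in $[\Delta/2,2\Delta]$. For large $n$, A.1 and A.2 then hold.

By induction from the top, a unit of layer $l$ is active with probability at most $2\rho(3\Delta)^{L-l}$. Each unit is therefore covered with probability at most $2n^{-c}$, and Claim 1 gives A.4.

Except with probability $e^{-\Omega(\log^2n)}$, at most $2\rho n$ leaks fire in each layer. Layer $l$ then has at most $3\rho n(3\Delta)^{L-l}$ active units. For $l\ge1$, this is at most $n^{1-c}/\Delta$.

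The state of layer $l$ is independent of the graph below it. Fix a state with at most $n^{1-c}/\Delta$ active units, an inactive unit $j$, and its child set $N_j$. The children of $j$ are covered independently, each with probability at most $n^{-c}$. By the binomial tail bound, more than $\eta|N_j|+\kappa$ are covered with probability at most
$$(en^{-c}/\eta)^\kappa=\eta^{43\kappa}\le M^{-43}.$$
Sum over $j$, and apply Markov's inequality over the graphs. This gives A.3 in all layers with probability $1-o(1)$. $\blacksquare$

*Proof of Theorem 2.* Let $m=n^5$, $p=\eta^{-3}/n$ and $K=\lfloor\eta/(10p)\rfloor$. Include each edge independently with probability $p$. All strengths are $1$ and all leaks are $0$, so $s$ is the indicator of $C(d)$.

Fix $K'\in\{K,K+1\}$. Let $U=U_{K'}$ be the uniform law on states with $K'$ active causes. Put $q=1-(1-p)^{K'}\in[\eta/40,\eta/5]$. Write $\mathbb E_0$ and $\|\cdot\|_i$ for expectations and norms under the product Bernoulli$(q)$ law. Its orthonormal basis is
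$$\chi_A(s)=\prod_{a\in A}\frac{s_a-q}{\sqrt{q(1-q)}}.$$

**The low-order moments nearly match.** Let $\delta^2=\sum_{1\le|A|\le4r}(\mathbb E_U\chi_A)^2$. Take two states that share $i$ active causes. Over the random graph, the pairs of bits they produce at different symptoms are independent. Each pair has correlation
$$c_i=\frac{(1-p)^{2K'-i}\,(1-(1-p)^i)}{q(1-q)}\le\frac{ip}q .$$
Thus $c_0=0$ and $nc_i\le i\eta^{-5}\le\eta^{-5i}$. Two independent states share $i$ causes with probability at most $(K'^2/m)^i\le n^{-3i}$. Since $\eta^{-20r}\le n$,

$$\mathbb E\,\delta^2\le\sum_{i\ge1}n^{-3i}\sum_{l=1}^{4r}\binom nl c_i^{\,l}\le\sum_{i\ge1}2n^{-3i}\eta^{-20ri}\le4n^{-2}.$$

So $\delta\le n^{-1/2}$ with probability $1-o(1)$.

**A bounded reweighting makes them match exactly.** By Cauchy–Schwarz, $|\mathbb E_UF-\mathbb E_0F|\le\delta\|F\|_2$ for every $F$ of degree at most $4r$. Let $Q$ have degree at most $r$, with $\|Q\|_2=1$. Hypercontractivity gives
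$$\|Q\|_8^4\le(7/q)^{2r}\le\eta^{-4r}\le n^{1/5}.$$
Taking $F=Q^2$ and $F=Q^4$ gives $\mathbb E_UQ^2\ge1/2$ and $\mathbb E_UQ^4\le2n^{1/5}$. By Hölder's inequality,
$$\mathbb E_U|Q|\ge\frac{(\mathbb E_UQ^2)^{3/2}}{(\mathbb E_UQ^4)^{1/2}}\ge\frac{n^{-1/10}}4\ge2\delta .$$

Hence $|\mathbb E_0Q-\mathbb E_UQ|\le\frac12\mathbb E_U|Q|$ for all $Q$ of degree at most $r$. By the Hahn–Banach theorem in $L^1(U)$, there is a function $\varphi(d)$ with $|\varphi|\le1/2$ and
$$\mathbb E_U[(1+\varphi)Q]=\mathbb E_0Q$$
for all such $Q$. Taking $Q=1$ shows that $(1+\varphi)U$ is a probability law. Under it, any $r$ symptoms are independent Bernoulli$(q)$ variables.

Let $P$ be the equal mixture of these laws for $K'=K$ and $K'=K+1$. Under $P$, every ordered tuple of $r$ distinct symptoms has the same joint law.

**The assumptions hold.** With probability $1-o(1)$, every $|N_j|$ lies in $[\eta^{-3}/2,2\eta^{-3}]$, and every symptom has at most $2pm$ parents. A.1 is immediate, and A.2 follows from $\eta^{-3}\ge\log^3n$.

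Fix a state with $K'$ active causes, an inactive $j$, and a set $N_j$ of such a size. More than $\eta|N_j|$ of its elements are covered with probability at most $(e/5)^{\eta|N_j|}=e^{-\Omega(\log^2n)}$. Since $P\le U_K+U_{K+1}$, Markov's inequality gives A.3 for all but an $o(1)$ fraction of graphs.

For A.4, let $B_j$ be uniform on states with $K$ active causes and $d_j=0$. We have $P\ge(U_K+U_{K+1})/4$. Therefore $B_j\le2U_K\le8P$ and $B_j^+\le mU_{K+1}\le MP$. Under $B_j$, a symptom is covered with probability at most $2pmK/(m-1)\le\eta\le\xi$.

Fix a graph with all these properties. Since $\binom n{|N_1|}>m$, some permutation of the symptoms changes the family of child sets. It preserves A.1–A.4 and all marginals of order at most $r$, and so gives the second network.

Finally, put $y=\log n/\log(1/\eta)\ge20$. Then $\kappa\le6y$ and $r\ge y/40$, so $r\ge\kappa/240$. $\blacksquare$

## E Standard Results

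**Hoeffding's inequality.** A sum of $N$ independent variables, each ranging over an interval of length at most one, exceeds its mean by $\epsilon N$ with probability at most $e^{-2\epsilon^2N}$. The same bound holds for the lower tail.

**Binomial tails.** Let $Z$ be binomial with mean $\lambda$. Then $\Pr[Z\le\lambda/2]\le e^{-\lambda/8}$, and $\Pr[Z\ge2\lambda']\le e^{-\lambda'/3}$ for $\lambda'\ge\lambda$. Also, $\Pr[Z\ge x]\le(e\lambda/x)^x$ for $x\ge\lambda$.

**Maclaurin's inequality.** For a list of nonnegative numbers with average $\bar p$, the expected product over a uniform $i$-subset is at most $\bar p^{\,i}$.

**Hypercontractivity** (O'Donnell, 2014, Chapter 10). Under a product Bernoulli$(q)$ law with $q\le1/2$, every polynomial $Q$ of degree at most $r$ satisfies $\|Q\|_8\le(7/q)^{r/2}\|Q\|_2$.
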